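# A square-root law for the width of Bayes-optimal transformers on regression mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathak, Sen, Kong and Das showed that an autoregressive transformer with hidden dimension of order $d+m$ can implement the Bayes predictor for a mixture of $m$ linear regressions in $\mathbf R^d$. We study how far this can be reduced. Say that a fixed architecture *attains the Bayes risk* if suitable weights make its excess mean-squared error arbitrarily small. Consider a generic mixture with positive noise, prompts of $k\ge2$ examples, and $2\le d\le m\le\min\{d^2,kd\}$. At any fixed depth of at least four, we prove that the least hidden dimension attaining the Bayes risk is $\Theta(\sqrt{md})$. The construction uses $O(m)$ heads. The lower bound is on depth times hidden dimension. It holds at every depth, in exact real arithmetic, with any number of heads and with GeLU or ReLU feedforward networks of any size. In the same regime, the total dimension of the heads must be $\Omega(m)$. Our lower bounds show that smaller architectures have a positive risk gap, but do not estimate that gap.

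## 1 Introduction

Data often arrive in small batches, each drawn from one of several subpopulations. A predictor must then use the batch to decide which subpopulation it faces. When the subpopulations follow linear models with Gaussian noise, the optimal predictor averages their predictions with exponential weights.

Pathak et al. (2023) found that trained transformers come close to this predictor, and they constructed a transformer that implements it. Their construction keeps one residual per component at each example, and has hidden dimension $2d+4m+2$. Its multiplications and divisions come from Akyürek et al. (2023) and become exact as the weights diverge. It therefore provides one fixed architecture whose excess risk can be made arbitrarily small.

This leads to the question: *how narrow can such an architecture be?* Counting sufficient statistics does not answer it, because a deep transformer can spread its work over many tokens.

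**Our contributions:** The following statements concern generic mixtures with positive noise, in the regime $d\le m\le\min\{d^2,kd\}$ with $d,k\ge2$.

- We construct a four-layer architecture of hidden dimension $O(\sqrt{md})$ that attains the Bayes risk.
- We prove that depth times hidden dimension must be $\Omega(\sqrt{md})$, however many heads and feedforward units are used.
- We prove that the head dimensions, summed over all layers, must be $\Omega(m)$. If the heads split the hidden dimension evenly, as is customary, the linear width of Pathak et al. is thus optimal at constant depth.
- We show that the square root is a cost of the causal mask. Without the mask, hidden dimension $O(d)$ suffices.

**Related work:** The closest lower bounds concern a single layer, assume bounded precision, or depend on the size of the whole network. Appendix A discusses them and credits the tools we borrow.

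### 1.1 Generative model for data

Fix $d,m,k\ge2$, a noise level $\sigma>0$, and components $w_1,\dots,w_m\in\mathbf R^d$ of norm $\sqrt d$. Draw $w$ uniformly from the components. Then draw independent pairs $\zeta_i=(x_i,y_i)$ with $x_i\sim\mathsf N(0,I_d)$ and $y_i\mid x_i\sim\mathsf N(\langle w,x_i\rangle,\sigma^2)$. The task is to predict $y_{k+1}$ from the prompt $P=(x_1,y_1,\dots,x_k,y_k,x_{k+1})$.

Put $\omega_j=(w_j,-1)$. For a matrix $Z$ whose rows are examples, define the log-likelihood
$$Q_j(Z)=-\frac{\|Z\omega_j\|^2}{2\sigma^2}.$$
The mean-squared error (MSE) is minimized by the posterior mean
$$f^\star(P)=\frac{\sum_j e^{Q_j(\zeta_{1:k})}\langle w_j,x_{k+1}\rangle}{\sum_j e^{Q_j(\zeta_{1:k})}}.\tag{1}$$

We call the mixture *generic* if the field $\mathbf Q(w_1,\dots,w_m)$ has transcendence degree $m(d-1)$. This holds almost surely for independent uniform draws from the sphere.

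### 1.2 Transformers

There are $2k+1$ tokens. The initial state $h_i\in\mathbf R^p$ is the $i$th entry of the prompt, padded with zeros, plus a learned position vector. In particular, the hidden dimension satisfies $p\ge d$. Each of the $L$ layers has two parts.

**Self-attention:** With $H$ heads of dimension $d_{\rm att}$, the layer computes
$$a_i=\sum_{b=1}^H W^{\rm C}_b\,\frac{\sum_{j<i}\exp\langle W_b^{\rm Q}h_i,W_b^{\rm K}h_j\rangle\,W_b^{\rm V}h_j}{\sum_{j<i}\exp\langle W_b^{\rm Q}h_i,W_b^{\rm K}h_j\rangle},\qquad a_1=0.$$
Our lower bounds also hold for the mask $j\le i$.

**Feedforward network:** The new state is $\psi(h_i+a_i)$. In the *standard* architecture, which is that of Pathak et al.,
$$\psi(v)=v+W^{\rm out}\,\mathrm{GeLU}(W^{\rm in}\lambda(v)),\qquad \lambda(v)=\sqrt p\,\frac{v-\bar v\mathbf 1}{\|v-\bar v\mathbf 1\|}.$$
Here $\bar v$ is the mean coordinate, and $\lambda(v)=0$ for constant vectors.

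More generally, an architecture is *tame* if its maps $\psi$ are definable, jointly in the input and finitely many weights, in one o-minimal expansion of the real exponential field. This includes feedforward networks of any fixed size built from arithmetic, exponentials, GeLU, ReLU, thresholds and layer normalization (Wilkie, 1999).

The prediction $F_\theta(P)$ is a linear function of the last token's final state, where $\theta$ collects all weights. The *attention size* is $A=LHd_{\rm att}$. An architecture *attains the Bayes risk* if
$$\inf_\theta\ \mathrm{MSE}(F_\theta)-\mathrm{MSE}(f^\star)=\inf_\theta\ \mathbf E\big(F_\theta(P)-f^\star(P)\big)^2=0.$$
The weights are unrestricted, and may depend on the mixture, $\sigma$ and $k$.

## 2 Representation

Our first result is that no token needs to store a number for every component.

**Theorem 1.** *For each integer $1\le r\le k$, there is a standard four-layer architecture with*
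$$p=O(rd+m/r),\qquad H=O(m+rd),\qquad d_{\rm att}=O(r),$$
*and $O(p)$ feedforward units per layer, which attains the Bayes risk for every mixture and every $\sigma>0$.*

The proof is in Appendix B.

To see the idea, call the last $r$ examples *late* and the others *early*. The $m$ early log-likelihoods are shared among $r$ late tokens, which store about $m/r$ each. These tokens cannot see all the late examples, so the last two tokens keep those examples verbatim, at a cost of order $rd$. One head per component then combines the two parts and exponentiates. The heads' outputs are summed before they are stored. Balancing $m/r$ against $rd$ gives $\sqrt{md}$.

## 3 Lower bounds

Our main result is that this balance cannot be avoided.

**Theorem 2.** *Let the mixture be generic, let $\sigma>0$, and put $D=\min\{m,d^2,kd\}$. Every tame autoregressive architecture that attains the Bayes risk satisfies*
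$$\text{(a)}\quad Lp\ge\frac{\sqrt{dD}}{320},\qquad\qquad\text{(b)}\quad LHd_{\rm att}\ge\frac D{80}.$$

The proof is in Appendix C. Part (a) puts no restriction on the heads, and part (b) puts none on the hidden dimension. Taking $r=\lfloor\sqrt{m/d}\rfloor$ and $r=1$ in Theorem 1 gives matching upper bounds.

**Corollary 1.** *Fix a depth $L\ge4$. Suppose that the mixture is generic, $\sigma>0$, and $d\le m\le\min\{d^2,kd\}$. Among standard architectures attaining the Bayes risk, with constants depending only on $L$:*

1. *the least hidden dimension is $\Theta(\sqrt{md})$;*
2. *the least attention size is $\Theta(m)$;*
3. *the least hidden dimension subject to $Hd_{\rm att}=p$ is $\Theta(m)$.*

In this regime, four unmasked layers need only $p=O(d)$; see Appendix B.3. For example, take $m=d^2$ and $k\ge d$. The original construction has width of order $d^2$, the best constant-depth causal architecture has width of order $d^{3/2}$, and an unmasked one has width of order $d$.

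The proof of (a) splits the prompt into a prefix, a middle block of $r\asymp Lp/d$ examples, and three final tokens. We differentiate the prediction with respect to the prefix. The feedforward networks then enter only through $O(rLp)$ numbers and a subspace of dimension $O(rLp)$. The last example cannot affect this subspace, and varying that example lets us eliminate it.

Next we compare orders of magnitude. Each attention logit of a final token is affine in the middle block's states. It follows that, once $O(Lp)$ parameters are fixed, the middle block's log-likelihoods lie in an affine space of dimension $O(rLp)$. But that block has $r(d+1)$ coordinates, and fixing a small fraction of them leaves log-likelihoods that span $\Omega(D)$ dimensions. Hence $rLp\gtrsim D$.

## 4 Discussion

For generic noisy mixtures with $d\le m\le\min\{d^2,kd\}$, we found the least hidden dimension and the least attention size that attain the Bayes risk at constant depth. The two minima come from different architectures, and we do not know whether one architecture achieves both. We also have not determined the optimal width for larger $m$, or its sharp dependence on depth.

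Theorem 2 is qualitative. Its proof uses prompts containing unusually large examples, so the gap it guarantees may be very small. It does not constrain architectures that grow as the target error shrinks. A useful estimate of the gap remains open.

## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.
- E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. *ICLR*, 2023.
- G. Bergman. The logarithmic limit-set of an algebraic variety. *Trans. AMS* 157, 1971.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
- L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. AMS* 15, 1986.
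- L. van den Dries. T-convexity and tame extensions II. *J. Symbolic Logic* 62, 1997.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- Y. Jin, K. Balasubramanian, L. Lai. In-context learning for mixture of linear regressions: existence, generalization and training dynamics. arXiv:2410.14183, 2024.
- E. Kaplan. Liouville closed $H_T$-fields. arXiv:2201.13258, 2022.
- A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.
- A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim, S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.
- R. Pathak, R. Sen, W. Kong, A. Das. Transformers can optimally learn regression mixture models. arXiv:2311.08362, 2023.
- A. Raventós, M. Paul, F. Chen, S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. *NeurIPS*, 2023.
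- B. Saha, Y. Xu, C. Ye, H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.
- A. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.* 5, 1999.

## Appendix A. Related work

Earlier work falls into two groups: (i) transformers on regression mixtures, and (ii) lower bounds for transformers.

In group (i), Pathak et al. (2023) give the construction that we improve. Raventós et al. (2023) study experimentally when transformers follow the posterior mean of a finite pool of tasks. Jin et al. (2024) construct transformers that approximate expectation-maximization for mixed regression.

In group (ii), Sanford et al. (2023) prove one-layer bounds at bounded precision. Kozachinskiy (2024) treats one layer at infinite precision, with a restriction on the output network's size. Chen et al. (2024) prove unconditional bounds for deep decoders. For a composition task on $n$ tokens, they show that heads times head dimension times precision must exceed $n^{2^{-4L}}$. We borrow their device of splitting the input into blocks, each blind to the later ones.

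Dooley et al. (2026) prove inexpressibility results for deep real-valued transformers, on symmetric functions and bit extraction. Their counting bounds depend on the whole network, including its heads and feedforward units. In comparison, Theorem 2(a) is independent of precision, heads and feedforward size, loses only a factor $L$ with depth, and is tight in the regime of Corollary 1.

Bounding real-valued communication through derivatives goes back to Abelson (1980). Saha et al. (2026) differentiate transformers to bound the cost of evaluating them. Kratsios et al. (2026) use the definability of transformers to study sample complexity. Our main imported tool is the Wilkie inequality of van den Dries (1997). Lemma 5 is a standard kind of consequence of it; Kaplan (2022) proves similar derivative estimates. Lemma 6 is inspired by the logarithmic limit sets of Bergman (1971).

## Appendix B. Proof of Theorem 1

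We first list the operations we need, and then assemble the four layers.

### B.1 Operations available in the limit

The position vector of token $i$ contains $0,1,i,i^2,M,-M$ and $O(r)$ indicators of sets of positions. A *register* is a reserved group of coordinates. Each operation below is a locally uniform limit of operations of fixed size. These devices, and the use of normalization to divide, are adapted from Akyürek et al. (2023).

- **Selection.** Add $\beta$ to the logits of a nonempty set of visible keys and let $\beta\to\infty$. This restricts attention to that set.
- **Copying.** The logit $\beta(2jj_0-j^2)$ selects a visible position $j=j_0$. Here $j_0$ can be a constant or $i-1$.
- **Bypassing normalization.** If $v_0$ is the zero coordinate, then $\lambda(v)_a-\lambda(v)_0=\sqrt p\,v_a/\|v-\bar v\mathbf 1\|$. As $M\to\infty$, the denominator is asymptotic to $\sqrt2M$. After rescaling $W^{\rm in}$, a unit can therefore read any affine function of the other coordinates.
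- **Multiplication.** We have $\mathrm{GeLU}(\varepsilon v)+\mathrm{GeLU}(-\varepsilon v)=\sqrt{2/\pi}\,\varepsilon^2v^2+O(\varepsilon^4)$. By polarization, $O(p)$ units can add linear combinations of $O(p)$ products of coordinates to the state.

The limiting maps are continuous, so these approximations compose. The constant $M$ is chosen last.

### B.2 Proof of Theorem 1

Call the covariate tokens of the $r$ late examples *carriers*. Assign each component $j$ to a carrier and to one of $\lceil m/r\rceil$ slots, with distinct components receiving distinct pairs. Let $s_j$ and $t_j$ be the values of $Q_j$ on the early and late examples, respectively.

**Layer 1.** Copy with $O(rd)$ heads, and then multiply by position indicators. A token's own input is moved by the feedforward network. This creates two registers:

- the first holds $\zeta_i$ at the label token of each early example $i$, and zero elsewhere;
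- the second, $Z$, holds the matrix of late examples at tokens $2k$ and $2k+1$, and zero elsewhere.

**Layer 2.** If $r=k$, then $s_j=0$ and this layer does nothing. Otherwise, for each $j$ consider a head whose value $\rho$ is the inner product of $\omega_j$ with the key's first register, and whose logit is $\varepsilon\rho$. At the carrier of $j$, select the early label tokens. At other queries, select token 1, whose value is zero. These logits need head dimension three.

The output is zero except at that carrier, where it equals
$$\mu_j(\varepsilon)=\frac{\sum_{i\le k-r}\rho_ie^{\varepsilon\rho_i}}{\sum_{i\le k-r}e^{\varepsilon\rho_i}},\qquad \rho_i=\langle\omega_j,\zeta_i\rangle.$$
Two heads give the mean $\mu_j(0)$ and, by a difference quotient, the variance $\mu_j'(0)$. Store them in slot $j$ of two registers. The feedforward network then computes
$$s_j=-\frac{k-r}{2\sigma^2}\big(\mu_j'(0)+\mu_j(0)^2\big).$$
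Each carrier now holds its assigned values $s_j$. All other tokens hold zero in these slots.

**Layer 3.** From here on, only the last token's output matters. Head $j$ selects two keys: the carrier of $j$ and token $2k$. Its logit is the sum of

- the key's entry in the slot of $j$;
- $\langle Z_{\rm query}\omega_j,Z_{\rm key}\omega_j\rangle/(2\sigma^2)$;
- $\log\delta$, if the key is the carrier.

This needs head dimension $r+1$. The two logits are $s_j+\log\delta$ and $-t_j$. With the carrier's indicator as its value, the head returns
$$\frac{\delta e^{s_j+t_j}}{1+\delta e^{s_j+t_j}}.$$
Multiply by $\delta^{-1}(w_j,1)$, sum over heads, and let $\delta\to0$. The result is $\sum_je^{s_j+t_j}(w_j,1)$. The feedforward network writes the numerator $U$ of (1). It also writes $BV$ and $-BV$, where $V>0$ is the denominator of (1) and $B>0$ is a constant.

**Layer 4.** A head with constant value cancels the coordinates $\pm M$. Let $v$ be the resulting state and $v_U$ the coordinate holding the numerator. Since $\mathrm{GeLU}(a)-\mathrm{GeLU}(-a)=a$, the feedforward network can output exactly
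$$\sqrt2B\,v_U/\|v-\bar v\mathbf 1\|.$$

Because $v$ has a zero coordinate, this output is bounded by $2B$ in absolute value, whatever the errors in the earlier layers. For fixed $B$, it therefore converges in $L^2$ to its ideal value $O_B(P)$ as those errors vanish. In the ideal state, $\|v-\bar v\mathbf 1\|\ge\sqrt2BV$, and the ratio of the two sides tends to one as $B\to\infty$. Thus $O_B\to f^\star$ pointwise, and $|O_B|\le|f^\star|\le\sqrt d\,\|x_{k+1}\|$. Dominated convergence completes the proof. ∎

### B.3 Removing the mask

Suppose that $d\le m\le\min\{d^2,kd\}$ and that every token can attend to every token. Use $r=\lceil m/d\rceil\le\min\{d,k\}$ carriers, and treat all $k$ examples as early. The register $Z$ is no longer needed, and $t_j=0$. The same construction then has $p=O(d+r+m/r)=O(d)$.

## Appendix C. Proof of Theorem 2

Section C.1 states six lemmas. Section C.2 deduces the theorem from them, and Section C.3 proves them. We use these standard properties of o-minimal fields: $C^1$ cell decomposition, uniform finiteness, definable choice, and the fact that an element's type over a definably closed subfield is determined by its cut. See van den Dries (1998).

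### C.1 Preliminaries

#### Gradients

**Lemma 1.** *If a tame architecture attains the Bayes risk, then along some sequence of weights, $\nabla F_\theta\to\nabla f^\star$ in Lebesgue measure on every bounded set of prompts.*

Write $P=(u,z,c,x)$. Here $u$ consists of the first $k-r-1$ examples, $z$ of the next $r$ examples, $c=\zeta_k$, and $x=x_{k+1}$.

**Lemma 2.** *For a tame architecture, every $\theta$ and almost every $P$,*
$$\nabla_uF_\theta(P)=J\mu+\Phi\big(\alpha,h,g,(e^{\Lambda_a(\alpha,h,g)})_{a}\big).\tag{2}$$
*The tuple $\alpha$ depends only on $(\theta,u)$. The $\Lambda_a$ are finitely many fixed polynomials over $\mathbf Q$, affine in $h$. The map $\Phi$ is a fixed rational map over $\mathbf Q$, defined whenever its last arguments are positive. Two versions are available.*

*(a) For $r\ge1$, the tuples $h$ and $\mu$ have length $2rLp$, and $g$ has length $6Lp$. Both $h$ and the matrix $J$ depend only on $(\theta,u,z)$.*

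*(b) For $r=0$, the terms $J\mu$ and $g$ are absent, and $h$ has length at most $9A$.*

*Unless restricted above, the tuples may depend on all of $(\theta,P)$.*

#### Generic mixtures

**Lemma 3.** *Let the mixture be generic, let $S$ be a set of components, and let $U\in\mathbf R^{\ell\times(d+1)}$ have rank $\ell\ge1$. Then*
$$\dim\operatorname{span}\{U\omega_j\omega_j^\top:j\in S\}\ge\min\{|S|-\kappa,\ \ell d/2\},$$
*with $\kappa=\ell(d+1)$. One may take $\kappa=0$ if the entries of $U$ are algebraically independent over $\mathbf Q(w_1,\dots,w_m)$.*

**Lemma 4.** *Let the mixture be generic, let $1\le r\le\ell\le d/2$, and let $S$ be a set of $2\ell d$ components. Let $\mathcal Y\subset\mathbf R^{r\times(d+1)}$ be a nonempty $C^1$ submanifold of codimension at most $rd/12$. Then the affine span of $\{(Q_j(Z))_{j\in S}:Z\in\mathcal Y\}$ has dimension at least $\ell d/4$.*

#### Orders of magnitude

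To handle diverging weights, we work in an ultrapower $\mathbb K=\mathbf R^{\mathbf N}/\mathcal U$, where $\mathcal U$ is a nonprincipal ultrafilter. A real sequence, indexed by $\nu$, defines an element of $\mathbb K$. Let $T$ be the element defined by $(\nu^2)$. Let $\mathcal O$ be the ring of *finite* elements, meaning those bounded in absolute value by an integer. A finite element $a$ is infinitesimally close to a unique real number $\operatorname{st}a$. For a subfield $E$, write $\operatorname{st}E$ for the real field $\operatorname{st}(E\cap\mathcal O)$.

Let $\mathcal L$ be the language of ordered fields with $\exp$ restricted to $[0,1]$. We use three terms.

- A *closed field* is an elementary $\mathcal L$-substructure $E$ of $\mathbb K$ containing $T$. The $\mathcal L$-definable closure of $E$ and a tuple $y$ is a closed field, written $E\langle y\rangle$.
- A *base* is a countable elementary substructure $C$ of $(\mathbb K,+,\cdot,<,\exp)$ containing $T$. A base is closed and satisfies $\log C_{>0}=C$. Every countable set lies in a base, by the Löwenheim–Skolem theorem.
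- Positive elements are *independent over $E$* if their logarithms are $\mathbf Q$-linearly independent in $\mathbb K/(\log E_{>0}+\mathcal O)$.

The $\mathcal L$-theory of $\mathbf R$ is o-minimal and polynomially bounded, with field of exponents $\mathbf Q$ (van den Dries, 1986). The Wilkie inequality (van den Dries, 1997, Section 5) therefore gives the following.

**Fact.** *If $E$ is closed and $y\in\mathbb K^s$, then the image of $\log E\langle y\rangle_{>0}$ in $\mathbb K/(\log E_{>0}+\mathcal O)$ has dimension at most $s$ over $\mathbf Q$.*

We will use the following reduction twice. Let $C$ be a base, let $\Lambda_a$ be finitely many polynomials over $C$, and let $y$ be a point. Choose a maximal subfamily $\eta$ of the numbers $e^{\Lambda_a(y)}$ that is independent over $C$. By maximality,
$$e^{\Lambda_a(y)}=\eta^{\rho_a}e^{S_a(y)},\qquad |S_a(y)-\gamma_a|<R.\tag{3}$$
Here $\eta^{\rho_a}$ is a monomial with rational exponents, $S_a$ is a rational linear combination of the given polynomials, $\gamma_a\in C$, and $R\in\mathbf N$. On the open set $Y$ where all these inequalities hold, the functions $e^{S_a}=e^{\gamma_a}e^{S_a-\gamma_a}$ are $\mathcal L$-definable over $C$.

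**Lemma 5.** *Let $\eta$ be independent over a closed field $E$.*

*(i) If $\eta_i'/\eta_i\in[1/2,2]$ for all $i$, then $\eta$ and $\eta'$ satisfy the same $\mathcal L$-formulas over $E$.*

*(ii) Every function $\phi$ that is $\mathcal L$-definable over $E$ is $C^1$ near $\eta$. If $\phi(\eta)$ is infinitesimal, then so is each $\eta_i\partial_i\phi(\eta)$.*

**Lemma 6.** *Let $C$ be a base, $h\in\mathbb K^s$ and $g\in\mathbb K^t$. Let $\Lambda_a$ be finitely many polynomials over $C$, affine in $h$, and put $E=C\langle h,g,(e^{\Lambda_a(h,g)})_a\rangle$. Let $v\in\mathbf R^n$, and suppose that no $q+1$ of the numbers $e^{Tv_j}$ are independent over $E$. Then $v$ lies in an affine subspace of dimension at most $q+2s+t$ defined over $\operatorname{st}C(g)$. This field has transcendence degree at most $t$ over $\operatorname{st}C$.*

### C.2 Proof of Theorem 2

**Parameters.** For part (b), take $r=0$ and $n+1=\lfloor D/4\rfloor$. We may assume $n\ge1$, since otherwise $D<8$.

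For part (a), take
$$\ell=\lfloor D/(8d)\rfloor,\qquad r=\lceil192Lp/d\rceil\le193Lp/d.$$
If $r>\ell$, then $Lp>D/1544$. Together with $Lp\ge d$, this proves (a). So assume $r\le\ell$, and take $n+1=2\ell d$.

In both cases, $u$ has at least $k/2$ rows and $n+1\le D/4$.

**Step 1: a prompt at infinite scale.** Put $P_\nu=(u,\nu z,\nu c,x)$. By Lemma 1, we can choose $\theta_\nu$ so that
$$\|(\nabla_uF_{\theta_\nu})(P_\nu)-(\nabla_uf^\star)(P_\nu)\|\le e^{-\nu^3}\tag{4}$$
for all $(u,z,c,x)$ in the unit cube outside a set of measure $2^{-\nu}$. Call a point *good* if (2) and (4) hold at $(\theta_\nu,P_\nu)$ for all large $\nu$. Almost every point is good, by the Borel–Cantelli lemma. From now on, $\alpha,h,g,J,\mu$ denote the tuples over $\mathbb K$ defined by the corresponding sequences.

Almost every real tuple is algebraically independent over a given countable field. By Fubini's theorem, we can therefore choose a good point in three stages.

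1. Choose $u$ algebraically independent over $\mathbf Q(w_1,\dots,w_m)$, and $x$ so that the numbers $\tau_j=\langle w_j,x\rangle$ are distinct. Take a base $C_0$ containing $\alpha,u,x,\sigma$ and all the $w_j$.
2. In part (a), choose $z$ algebraically independent over $\operatorname{st}C_0$. Take a base $C_1\supset C_0$ containing $z,h,J$. In part (b), put $C_1=C_0$.
3. Choose $c$ algebraically independent over $\operatorname{st}C_1$.

This order of choices is possible because of the causal mask, through the dependencies stated in Lemma 2.

The numbers $Q_j(z)+Q_j(c)$ are distinct. Relabel the components as $0,\dots,m-1$ so that these numbers decrease, and put $\Delta_j=Q_j-Q_0$.

We have $\nabla Q_j(u)=-\sigma^{-2}u\omega_j\omega_j^\top$. Apply Lemma 3, with $\kappa=0$, to the first $\min\{d,k-r-1\}$ rows of $u$. It shows that $\nabla Q_0(u),\dots,\nabla Q_n(u)$ are linearly independent. In particular, $\Delta_1,\dots,\Delta_n$ are linearly independent quadratic forms on $\mathbf R^{d+1}$.

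Let $\pi_j$ be the posterior probabilities. Since $\sum_j\pi_j(\tau_j-f^\star)=0$, differentiating (1) gives
$$\nabla_uf^\star=\sum_{j\ge1}\pi_j(\tau_j-f^\star)\nabla\Delta_j(u).$$
At $P_\nu$, for some constant $\delta>0$,
$$\pi_j(\tau_j-f^\star)=(\tau_j-\tau_0)\,e^{\Delta_j(u)}\,e^{\nu^2(\Delta_j(z)+\Delta_j(c))}\big(1+O(e^{-\delta\nu^2})\big).$$
The terms with $j>n$ are exponentially smaller than each of the first $n$ terms, as is the error in (4). Take functionals dual to $\nabla\Delta_1(u),\dots,\nabla\Delta_n(u)$ and rescale them. This gives a real matrix $\Pi$ over $C_0$ such that, in $\mathbb K$,
$$(\Pi J\mu+\Pi\Phi)_j=b_j\eta_j(1+\varepsilon_j),\qquad|\varepsilon_j|\le1/T,\qquad 1\le j\le n,\tag{5}$$
where $b_j=e^{T\Delta_j(z)}\in C_1$ and $\eta_j=e^{T\Delta_j(c)}$.

**Step 2: proof of (b).** Here $b_j=1$ and $J\mu$ is absent. By (5), each $\eta_j$ is within a factor two of an element of $C_0\langle h,(e^{\Lambda_a})_a\rangle$. Apply Lemma 6 with $q=t=0$. It places $(\Delta_j(c))_{j=1}^n$ in an affine subspace of dimension at most $18A$ defined over $\operatorname{st}C_0$.

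This subspace must be all of $\mathbf R^n$, because the forms $\Delta_j$ are linearly independent and $c$ is algebraically independent over $\operatorname{st}C_0$. Hence $D/4<n+2\le20A$, which proves (b).

**Step 3: eliminating $J\mu$.** We turn to (a). Put $y=(g,c)$. The lengths of $h$ and $y$ are
$$s=2rLp,\qquad t=6Lp+d+1\le8Lp.$$

The numbers $\eta_1,\dots,\eta_n$ are independent over $C_1$. Indeed, a nontrivial rational relation $T\sum_j\rho_j\Delta_j(c)\in C_1+\mathcal O$ would give $\sum_j\rho_j\Delta_j(c)\in\operatorname{st}C_1$, contrary to the choice of $c$.

Apply the reduction (3) over $C_1$ to the $T\Delta_j$ and the $\Lambda_a$, viewed as polynomials in $y$. Choose the maximal family $\eta$ to begin with $\eta_1,\dots,\eta_n$. Each $S_a$ is then a polynomial over $C_0$ in $(h,y)$, affine in $h$. For $y'=(g',c')\in Y$ and positive $\xi$, define
$$\phi(y',\xi)=\Pi\,\Phi\big(\alpha,h,g',(\xi^{\rho_a}e^{S_a(y')})_a\big).$$
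This map is $C^1$, and it is $\mathcal L$-definable over $C_1$. Consider the conditions
$$(\Pi J\mu')_j+\phi_j(y',\xi)=b_j\xi_j(1+\varepsilon'_j),\qquad |\varepsilon'_j|\le1/T\quad(j\le n),\qquad y'\in Y.\tag{6}$$
By (5), they have a solution $(y',\mu',\varepsilon')$ when $\xi=\eta$. By Lemma 5(i), they have one throughout a neighborhood of $\eta$. Definable choice provides solutions $y'(\xi),\mu'(\xi),\varepsilon'(\xi)$ that are $\mathcal L$-definable over $C_1$. By Lemma 5(ii), these functions are $C^1$ near $\eta$, and each $\eta_i\partial_i\varepsilon'_j(\eta)$ is infinitesimal.

Put $\tilde y=y'(\eta)$ and
$$X_{ji}=\frac{\eta_i}{\eta_j}\,\frac{\partial\phi_j}{\partial\xi_i}(\tilde y,\eta),\qquad 1\le i,j\le n,$$
where the first argument of $\phi$ is held fixed. Apply $\xi_i\partial/\partial\xi_i$ to (6) at $\eta$, and divide row $j$ by $b_j\eta_j$. The derivatives of $\mu'$ and $y'$ contribute matrices of ranks at most $s$ and $t$. Therefore
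$$I-\operatorname{diag}(b)^{-1}X\ \text{ is infinitesimally close to a matrix of rank at most }s+t.\tag{7}$$

The entries of $X$ lie in the closed field
$$E=C_0\big\langle h,\ y,\ \tilde y,\ (e^{T\Delta_j(c)})_{j\le n},\ (e^{\Lambda_a(y)})_a,\ (e^{S_a(\tilde y)})_a\big\rangle.$$
The matrix $J$ is not among these generators.

Suppose that $(b_j)_{j\in S}$ is independent over $E$. Let $G$ be the principal submatrix of $\operatorname{diag}(b)^{-1}X$ indexed by $S$. By (7), $I-G$ is within $1/4$, in operator norm, of a matrix of rank at most $s+t$. This is an $\mathcal L$-formula over $E$ satisfied by $(b_j)_{j\in S}$. By Lemma 5(i), it remains true when these $b_j$ are doubled. So $I-G/2$ has the same property.

Consequently $I=2(I-G/2)-(I-G)$ is within $3/4$ of a matrix of rank at most $2(s+t)$. Such a matrix is invertible, so $|S|\le2(s+t)$.

**Step 4: proof of (a).** All the exponents used to generate $E$ are polynomials over $C_0$ in $(h,y,\tilde y)$, affine in $h$. Apply Lemma 6 with $(y,\tilde y)$ in place of $g$, and with $q=2(s+t)$. It shows that $(\Delta_j(z))_{j=1}^n$ lies in an affine subspace $\mathcal A$ of dimension at most $4(s+t)$. This subspace is defined over a real field $\mathbb F$ of transcendence degree at most $2t$ over $\operatorname{st}C_0$.

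The real algebraic set $\{Z:(\Delta_j(Z))_{j=1}^n\in\mathcal A\}$ is defined over $\mathbb F$. It contains $z$, whose transcendence degree over $\mathbb F$ is at least $r(d+1)-2t$. Its dimension is therefore at least that number. So it contains a $C^1$ submanifold of codimension at most $2t\le16Lp\le rd/12$.

On this submanifold, $(Q_0,\dots,Q_n)$ has an affine span of dimension at most $4(s+t)+1$. Since $\ell\ge1$, we have $\ell\ge D/(16d)$. Lemma 4 and $Lp\ge d$ now give
$$\frac D{64}\le\frac{\ell d}4\le4(s+t)+1\le1577\,\frac{(Lp)^2}d.$$
As $64\cdot1577<320^2$, this proves (a). ∎

### C.3 Proofs of the lemmas

#### C.3.1 Proof of Lemma 1

The prompt has a positive continuous density. So, along a minimizing sequence, $G_\theta=F_\theta-f^\star$ tends to zero in measure on every cube. The family $G_\theta$ is definable, and each member is $C^1$ near almost every point.

Fix a coordinate $i$ and $\delta,\varepsilon>0$. Consider the set of such points at which $|G_\theta|\le\delta$ and $|\partial_iG_\theta|\ge\varepsilon$. By uniform finiteness, it meets each line in direction $i$ in at most $N$ intervals or points, with $N$ independent of the line and of $\theta,\delta,\varepsilon$. On each interval the derivative has constant sign, so the length is at most $2\delta/\varepsilon$.

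By Fubini's theorem, the set has measure $O(N\delta/\varepsilon)$ in a fixed cube. Pass to the limit along the sequence, and then let $\delta\to0$. ∎

#### C.3.2 Proof of Lemma 2

Fix $\theta$. The domain of each feedforward map splits into finitely many cells, on each of which the map is the restriction of a $C^1$ map on an open set. Group the prompts according to the cells visited during the computation. This partition is finite and definable, so almost every prompt is interior to its part. Near such a prompt we may use the $C^1$ extensions and apply the chain rule.

Let $\alpha$ list the weights, the states of the tokens of $u$ in all layers, and the derivatives of those states with respect to $u$. By causality, $\alpha$ depends only on $(\theta,u)$.

*(a)* Let $h$ list the states of the $2r$ tokens of $z$ on entry to each layer, and let $J=(\partial h/\partial u)^\top$. These depend only on $(\theta,u,z)$. Regard the output as a function of the states of the first two blocks and of $(c,x)$. Its dependence on $u$ through $h$ contributes $J\mu$, where $\mu$ is its gradient with respect to $h$.

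The remaining dependence passes through the $3L$ attention vectors of the last three tokens. Let $g$ list the incoming states of these tokens in each layer, together with the derivatives of the output with respect to these attention vectors. It has length $6Lp$.

The derivative of such an attention vector with respect to a state in the first block is rational in the weights, the incoming states and the exponentiated logits. Its denominators are products of sums of these exponentials. Each logit has its query among the last three tokens, and so is affine in $h$. The chain rule gives (2).

*(b)* Consider one head and one of the last three tokens, with query $q$. Let $k_j$ and $v_j$ be the keys and values of the first block. That block enters only through
$$\sum_je^{\langle q,k_j\rangle}v_j\qquad\text{and}\qquad\sum_je^{\langle q,k_j\rangle}.$$
Let $h$ list all these queries, and the derivatives of the output with respect to all these sums. Its length is $3LH(2d_{\rm att}+1)\le9A$. By the chain rule, $\nabla_uF_\theta$ is a polynomial in $\alpha$, $h$ and the $e^{\langle q,k_j\rangle}$. The exponents are linear in $h$. ∎

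#### C.3.3 Proof of Lemma 3

The polynomials vanishing on the sphere are the multiples of the irreducible polynomial $\|w\|^2-d$. Thus, as $w$ ranges over the sphere and $\omega=(w,-1)$, the matrices $\omega\omega^\top$ span a hyperplane in the symmetric matrices. On symmetric matrices, left multiplication by $U$ has rank $\ell(d+1)-\binom\ell2\ge\ell d/2+1$. So the span $\mathcal W$ of all the matrices $U\omega\omega^\top$ has dimension at least $\ell d/2$.

Adjoining $U$ lowers the transcendence degree of the components by at most $\kappa$. Go through $S$ in order. For all but at most $\kappa$ indices $j$, the point $w_j$ has transcendence degree $d-1$ over the field generated by $U$ and the preceding components.

At such an index, suppose that the preceding matrices do not span $\mathcal W$. Then some linear functional over that field annihilates them but not $\mathcal W$. It defines a polynomial that does not vanish identically on the sphere, and hence does not vanish at $w_j$. So the dimension increases at every such index until $\mathcal W$ is spanned. ∎

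#### C.3.4 Proof of Lemma 4

For a subspace $V\subset\mathbf R^{d+1}$, put
$$\mathcal T(V)=\operatorname{span}\big\{(\langle\omega_j,a\rangle\langle\omega_j,b\rangle)_{j\in S}:a\in V,\ b\in\mathbf R^{d+1}\big\}.$$
Then $\mathcal T(V+V')=\mathcal T(V)+\mathcal T(V')$. If $\dim V\ge\ell$, apply Lemma 3 to $\ell$ independent rows from $V$. Equality of row and column rank gives
$$\dim\mathcal T(V)\ge\min\{2\ell d-\ell(d+1),\ \ell d/2\}=\ell d/2.\tag{8}$$

Let $\mathcal G$ be the direction space of the affine span in the lemma. At $Z\in\mathcal Y$, the derivative of $(Q_j)_{j\in S}$ has image $\mathcal T(\operatorname{row}Z)$, and it maps the tangent space of $\mathcal Y$ into $\mathcal G$. Hence $\mathcal T(\operatorname{row}Z)$ has dimension at most $rd/12$ modulo $\mathcal G$.

Suppose that $\dim V<\ell$. The matrices whose rows have rank $\rho<r/2$ modulo $V$ form a manifold of codimension
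$$(r-\rho)(d+1-\dim V-\rho)\ge rd/8.$$
These finitely many manifolds cannot cover $\mathcal Y$. So the rows of some $Z\in\mathcal Y$ add at least $r/2$ dimensions to $V$.

Starting from zero, we reach a space $V$ of dimension at least $\ell$ in at most $\lceil2\ell/r\rceil\le3\ell/r$ steps. For this space,
$$\dim\mathcal T(V)\le\dim\mathcal G+\frac{3\ell}r\cdot\frac{rd}{12}.$$
Comparing with (8) gives $\dim\mathcal G\ge\ell d/4$. ∎

#### C.3.5 Proof of Lemma 5

*(i)* We use induction on the length $n$ of $\eta$. Suppose that $\eta_{<n}$ and $\eta'_{<n}$ satisfy the same formulas over $E$. By o-minimality, it suffices to show that $\eta_n-\phi(\eta_{<n})$ and $\eta_n'-\phi(\eta'_{<n})$ have the same sign for every function $\phi$ that is $\mathcal L$-definable over $E$. This is immediate if $\phi(\eta_{<n})\le0$.

Otherwise, the Fact and independence give $\gamma\in E_{>0}$, a rational vector $\rho$, and an integer $R$ with
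$$R^{-1}\le\frac{\phi(\eta_{<n})}{\gamma\,\eta_{<n}^{\rho}}\le R.$$
The same inequalities hold at $\eta'_{<n}$. Thus $\eta_n/\phi(\eta_{<n})$ and $\eta'_n/\phi(\eta'_{<n})$ differ by a factor lying between two positive real constants. By independence, the first ratio is either infinite or infinitesimal. So the signs agree.

*(ii)* The set of points near which $\phi$ is $C^1$ is dense and $\mathcal L$-definable over $E$. It meets the box in (i), and therefore contains the whole box.

Suppose that $\phi(\eta)$ is infinitesimal, but $|\eta_i\partial_i\phi(\eta)|\ge1/R$ for some positive integer $R$. By (i), we have $|\xi_i\partial_i\phi(\xi)|\ge1/R$ and $|\phi(\xi)|\le1/(10R)$ throughout the box. By the mean value theorem, doubling $\eta_i$ changes $\phi$ by at least $1/(2R)$. This is a contradiction. ∎

#### C.3.6 Proof of Lemma 6

Apply (3) with $y=(h,g)$, and let $n_1$ be the length of the resulting tuple $\eta$. Then $E=C\langle h,g,\eta\rangle$. By the Fact, the image of $\log E_{>0}$ in $\mathbb K/(C+\mathcal O)$ has dimension at most $s+t+n_1$. It contains the span of the $\Lambda_a(h,g)$, which has dimension $n_1$. Therefore the $Tv_j$ span at most $q+s+t$ dimensions modulo
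$$\operatorname{span}_{\mathbf Q}\{\Lambda_a(h,g)\}+C+\mathcal O.$$
Since the $\Lambda_a$ are affine in $h$, there is a rational matrix $R$, of full row rank at least $n-q-s-t$, such that
$$TRv=Mh+\gamma+o.$$
Here $M$ and $\gamma$ have entries in $C(g)$, and $o$ has finite entries.

The left kernel of $M$ has codimension at most $s$. Take a basis of it over $C(g)$, and put this basis in echelon form with respect to a maximal minor of largest absolute value. By Cramer's rule, the resulting matrix $B$ has entries in $[-1,1]$, and it contains an identity submatrix. Now $BRv-B\gamma/T$ is infinitesimal, so
$$(\operatorname{st}B)Rv=\operatorname{st}(B\gamma/T).$$
These are at least $n-q-2s-t$ independent affine equations over $\operatorname{st}C(g)$, as required.

Finally, any $t+1$ finite elements of $C(g)$ satisfy a nonzero polynomial over $C$. Divide this polynomial by its coefficient of largest absolute value, and take standard parts. The result is a nonzero polynomial over $\operatorname{st}C$ that vanishes at their standard parts. This proves the bound on the transcendence degree. ∎
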